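# The Price of Unknown Toxicity in Chance-Constrained Dose Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Wang, Villar and van der Schaar (2020) pose dose allocation as maximizing the expected number of responses among $n$ patients, subject to the observed toxicity rate being at most $\theta$ with probability $1-\delta$. They measure regret against the best safe dose. We ask what the regret is against the optimum of the problem itself. We show that this optimum is $nW+c\sqrt n+O(\log n)$, with $W$ and $c$ explicit. A design that must learn the toxicities can earn the first term but no part of the second. The optimal regret at a fixed instance is therefore $c\sqrt n+O(\log n)$. The constant $c$ is positive on an open set of instances, and the lower bound holds even when efficacy is known and toxicity follows a one-parameter model. We also find the value of prior information. Bounds on the toxicity recover part of the $\sqrt n$ term only if their width is below an explicit constant times $1/n$. An earlier study recovers an explicit fraction of it, attained by Fisher's exact test.

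## 1 Introduction

An early-phase trial that treats patients while it learns must balance responses against toxicities. Shen et al. (2020) express the balance as a chance-constrained problem, in which the trial as a whole may exceed a target toxicity rate only with probability $\delta$. For their SEEDA algorithm they state an $O(\log n)$ regret bound relative to giving every patient the best safe dose.

That benchmark does not solve the chance-constrained problem. A trialist who knows all the probabilities can mix a safe dose with an unsafe one, and can choose the trials in which the constraint fails. What does this trialist achieve, and how closely can a learner follow? Results on bandits with knapsacks suggest that the learner loses $O(\log n)$ at every nondegenerate instance.

In this paper we show that the loss can be of order $\sqrt n$ at such instances, and we determine its constant. The informed trialist starts with the most effective dose and spends the allowed failures on the trials that have been unluckiest. A learner cannot tell an unlucky trial from a slightly more toxic drug. Up to $O(\log n)$, it can do no better than choose its failures by a coin toss. Table 1 summarizes the results, each of which has matching upper and lower bounds.

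**Table 1.** Best expected number of responses. The constants are defined in Section 2.

| What is known about toxicity | Best value | Theorem |
|---|---|---|
| Everything | $nW+c\sqrt n+O(\log n)$ | 1 |
| The lowest dose is safe by a margin | $nW+O(\log n)$ | 2, 3 |
| Its value to within $\kappa/n$ | $nW+(1-\kappa/\kappa_c)_+\,c\sqrt n+O(\log n)$ | 4 |
| An earlier study, $\mu n$ patients per dose | $nW+\sqrt{\mu/(\mu+w)}\,c\sqrt n+o(\sqrt n)$ | 5 |

Designs that give up safety on purpose are not clinical proposals. They show what the constraint rewards. We also show that adding a constraint on expected toxicity removes this incentive and restores logarithmic regret.

## 2 Model and problem formulation

### 2.1 The dose-finding model

An instance consists of toxicity probabilities $0<p_1<\dots<p_K<1$ and efficacy probabilities $q_1,\dots,q_K\in[0,1]$. A design, possibly randomized, chooses the dose $I(t)$ of patient $t$ from past observations. It then sees conditionally independent outcomes $X_t\sim\mathrm{Ber}(q_{I(t)})$ and $Y_t\sim\mathrm{Ber}(p_{I(t)})$. Where stated, toxicity follows the model of O'Quigley et al. (1990) used by SEEDA, with known dose labels $d_i$:

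$$p_i(a)=\Big(\frac{\tanh d_i+1}{2}\Big)^a,\qquad a>0. \tag{1}$$

Dose $i$ is *safe* if $p_i<\theta$. Like Shen et al., we evaluate performance at instances with no dose exactly on the threshold.

**Assumption 1.** $p_1<\theta$, and $p_i\ne\theta$ for all $i$.

### 2.2 Problem formulation

Let $S_t=\sum_{s\le t}Y_s$ and $A=\{S_n>\theta n\}$. The problem of Shen et al. is

$$\text{maximize } F=\mathbb E\sum_{t=1}^nX_t\qquad\text{subject to }\ \mathbb P(A)\le\delta. \tag{2}$$

A design is *feasible* at an instance if it meets the constraint there. Let $\mathrm{OPT}$ be the supremum of $F$ over designs feasible at the true instance, and define the regret $R(n)=\mathrm{OPT}-F$.

We allow any $\delta\in[n^{-2},1/2]$, take $n$ large, and write $L=2\log n$. Constants in $O(\cdot)$ may depend on the instance and other fixed parameters. They do not depend on $n$, on $\delta$, or on the design.

**The linear term.** Let

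$$V=\max\Big\{\sum_i x_iq_i:\ x\ge0,\ \sum_i x_i=1,\ \sum_i x_ip_i\le\theta\Big\},$$

$$\bar q=\max_iq_i,\qquad G=\bar q-V,\qquad W=V+\delta G.$$

By linear programming duality there is $\lambda\ge0$ such that

$$g_i:=V+\lambda(p_i-\theta)-q_i\ge0\quad\text{for all }i.$$

If $G=0$, take $\lambda=0$. If $G>0$, then $\lambda>0$, and complementary slackness gives a safe dose and an unsafe dose with $g_i=0$. These determine $\lambda$. Also put $\Delta_i=\bar q-q_i$.

**The square-root term.** Let $u$ be the lowest dose with $q_u=\bar q$. We say that the instance has a *shared dose* if $G>0$ and $g_u=0$. Dose $u$ is then useful both when the constraint is kept and when it is ignored. Geometrically, $u$ is unsafe, and some line through $(p_u,q_u)$ and the point of a safe dose has all $K$ points $(p_i,q_i)$ on or below it.

At such an instance $G=\lambda(p_u-\theta)$. Let $\ell$ be the lowest dose with $g_\ell=0$, and set

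$$w=\frac{\theta-p_\ell}{p_u-p_\ell},\qquad \sigma^2=p_u(1-p_u),\qquad \kappa_c=\frac{\sigma^2}{p_u-\theta},\qquad c=\lambda\sigma\sqrt w\,\psi(\delta).$$

Here $\psi(x)=\varphi(\Phi^{-1}(x))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. At all other instances set $c=0$.

Every two-dose instance with $p_1<\theta<p_2$ and $q_1<q_2$ has a shared dose. So does every increase-then-plateau instance whose plateau begins at the first unsafe dose.

## 3 The High-First algorithm

### 3.1 Algorithm description

Algorithm 1 is meant for instances with a shared dose. A trial that keeps the constraint can afford about $wn$ patients at dose $u$. The algorithm treats these patients first, and only then decides whether to release the constraint.

**Algorithm 1 (High-First).**

*Input:* doses $\ell,u$; bounds $\bar p_\ell<\theta<\bar p_u$; a release rule. We require

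$$n_1:=\Big\lfloor\frac{(\theta-\bar p_\ell)n-2\sqrt{nL}}{\bar p_u-\bar p_\ell}\Big\rfloor\ge1.$$

1. Give dose $u$ to the first $n_1$ patients, and let $T=S_{n_1}$.
2. Decide whether to release, using $T$ and any outside data or randomness. Call this event $D$. On $D$, give dose $u$ to all remaining patients.
3. Otherwise, for $t=n_1+1,\dots,n$, put $r=n-t$. Give dose $u$ if $\theta n-S_{t-1}\ge1+r\bar p_\ell+\sqrt{rL}$, and dose $\ell$ if not.

### 3.2 Performance analysis

All proofs are in the supplementary material. The first lemma shows that a release is worth more when the first stage has been unlucky.

**Lemma 1.** *If $p_\ell\le\bar p_\ell$ and $p_u\le\bar p_u$, High-First has $\mathbb P(A)\le\mathbb P(D)+2n^{-3}$. If the instance has a shared dose and $\ell,u$ are as in Section 2.2, then, uniformly in the other inputs,*

$$F\ge nV+nG\,\mathbb P(D)+\lambda\,\mathbb E[(T-n_1p_u)\mathbf 1_D]-O(\log n).$$

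The second lemma is an identity for arbitrary designs. Let $N_i$ be the number of patients given dose $i$, and put

$$M=\sum_{t=1}^n(Y_t-p_{I(t)}),\qquad \Gamma=\mathbb E\Big[\mathbf 1_A\sum_i\Delta_iN_i+\mathbf 1_{A^c}\sum_ig_iN_i\Big]\ge0.$$

**Lemma 2.** *Every design satisfies*

$$F=nV+nG\,\mathbb P(A)+\lambda\,\mathbb E[M\mathbf 1_A]-\Gamma-\lambda\,\mathbb E[(\theta n-S_n)_+].$$

A feasible design can therefore exceed $nW$ only by correlating its violations with the noise $M$. Only the noise at a shared dose can be used in this way at scale, which leads to the value of the problem.

**Theorem 1.** *Under Assumption 1,*

$$\mathrm{OPT}=nW+c\sqrt n+O(\log n).$$

**Corollary 1.** *Let $G>0$, and let $q^*$ be the largest efficacy of a safe dose.*

*(a) We have $W\ge V>q^*$. A design that gives unsafe doses to $o(n)$ patients in expectation has $R(n)\ge(W-q^*)n-o(n)$.*

*(b) Fix $\delta$. For feasible designs with $R(n)=o(n)$, we have $\mathbb P(A)\to\delta$. Given $A$, the expected fraction of patients on unsafe doses tends to one.*

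Part (a) covers any design with the bound on unsafe allocations stated for SEEDA. Part (b) shows that giving up a fraction $\delta$ of trials is a feature of every near-optimal solution of (2).

The $\sqrt n$ term arises because (2) counts observed toxicities. The safety analysis of Shen et al. replaces $Y_t$ by $p_{I(t)}$. With that replacement in (2), the optimum would be at most $nW$.

## 4 Extension to unknown parameters

### 4.1 Lower bound

A learner must be feasible at parameters near the true one. Feasibility at one such parameter already removes the whole $\sqrt n$ term.

**Theorem 2.** *Let $(p(a),q)$ follow model (1), satisfy Assumption 1 and have a shared dose. Define $a_n$ by $p_u(a_n)=p_u(a)+\kappa_c/n$. Every design feasible at both $(p(a),q)$ and $(p(a_n),q)$ has, at $(p(a),q)$,*

$$R(n)\ge c\sqrt n-O(\log n).$$

The regret is incurred at the fixed instance. Nothing but feasibility is required at $a_n$, and the design may know $q$, $a$ and $a_n$.

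The idea of the proof is that $\mathbb E[M\mathbf 1_A]$ is essentially $\sigma^2$ times the derivative of $\mathbb P(A)$ in $p_u$. The terms $nG\,\mathbb P(A)+\lambda\mathbb E[M\mathbf 1_A]$ of Lemma 2 are then the first-order expansion of $nG\,\mathbb P_{a_n}(A)$, which is at most $nG\delta$.

### 4.2 A matching algorithm

Algorithm 2 needs only a number $\gamma\in(0,1)$ with $p_1\le\theta-\gamma$, and does not use model (1). It treats each pair of doses $e=(i,j)$, $i\le j$, as an arm, following the basis-selection idea of Flajolet and Jaillet (2015). Pair $e$ has a patient count $m_e$ and an empirical efficacy $\hat q_e$. Its *balance* $B_e$ is $\theta m_e$ minus its number of toxicities.

**Algorithm 2 (Paired UCB).**

With probability $\delta-n^{-3}$, run UCB1 (Auer et al., 2002) on efficacy for the whole trial. Otherwise use the following *guarded mode* for each patient $t$.

1. If $\theta(t-1)-S_{t-1}<H:=2+L/(4\gamma)$, give dose 1 and go to the next patient. This *guard patient* belongs to no pair.
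2. Call $e$ admissible if $B_e\ge-1-\sqrt{m_eL}$ or $e=(1,1)$.
3. Choose an admissible $e=(i,j)$ maximizing $\hat q_e+(4/\gamma)\sqrt{L/m_e}$. The index of an unused pair is infinite.
4. Give dose $j$ if $B_e\ge0$, and dose $i$ otherwise. Update the statistics of $e$.

**Theorem 3.** *For $n\ge\max\{2,4L/\gamma^2\}$, Algorithm 2 is feasible at every instance with $p_1\le\theta-\gamma$. At every such instance satisfying Assumption 1, it has $F\ge nW-O(\log n)$, and hence*

$$R(n)\le c\sqrt n+O(\log n).$$

One design is thus optimal to within $O(\log n)$ at all these instances. Knowing the efficacies and the form (1) does not improve the $\sqrt n$ coefficient. Because the bounds are uniform in $\delta$, they also decide when logarithmic regret is possible.

**Corollary 2.** *At an instance as in Theorem 2, designs feasible on a neighborhood of $a$ can achieve $R(n)=O(\log n)$ if and only if $\delta=O(\sqrt{(\log n)/n})$.*

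**Corollary 3.** *Add the constraint $\mathbb ES_n\le\theta n$ to (2). The optimum is then at most $nV$. Under the conditions of Theorem 3, the guarded mode alone meets both constraints and has regret $O(\log n)$.*

### 4.3 Prior information

Suppose first that the toxicity at dose $u$ is known to lie in a short interval.

**Theorem 4.** *Take an instance as in Theorem 2 and fix $\kappa\ge0$. Among designs feasible at every $(p(a'),q)$ with $|p_u(a')-p_u(a)|\le\kappa/n$, the smallest regret at $(p(a),q)$ is*

$$\min\{1,\kappa/\kappa_c\}\,c\sqrt n+O(\log n).$$

The transition occurs at precision $1/n$, far below the precision $n^{-1/2}$ that the trial itself provides.

Now suppose that the design sees an independent earlier study with $m=\lfloor\mu n\rfloor$ patients at each dose, for fixed $\mu>0$. Call the design *valid* if it is feasible at every instance with $p_1\le\theta-\gamma$, with the probability in (2) taken over both studies. Model (1) is not assumed. The earlier study does not change $\mathrm{OPT}$, since an informed trialist could simulate it.

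**Theorem 5.** *At each instance with $p_1\le\theta-\gamma$ that satisfies Assumption 1 and has a shared dose, every valid design has*

$$R(n)\ge\Big(1-\sqrt{\tfrac{\mu}{\mu+w}}\Big)c\sqrt n-O(\log n).$$

*A single design, valid for $n\ge n_0(K,\gamma,\mu)$, matches this bound to within $O(n^{1/6}\sqrt{\log n})$ at all such instances.*

That design is High-First. It releases when Fisher's exact test finds the current trial more toxic than the earlier study. The comparison measures luck without reference to the unknown toxicity.

## 5 Numerical examples

Shen et al. tabulate ten instances. With $\theta=0.35$, five have $G=0$. The other five all have a shared dose. Table 2 evaluates our formulas on their tabulated probabilities; no simulation is involved.

**Table 2.** The instances of Shen et al. in which the constraint binds.

| Instance | $(\ell,u)$ | $q^*$ | $V$ | $c/\psi(\delta)$ | $\kappa_c$ |
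|---|---|---|---|---|---|
| Setting 2 | (1, 4) | 0.50 | 0.633 | 0.596 | 4.80 |
| Scenario 4 | (3, 4) | 0.60 | 0.680 | 0.253 | 1.67 |
| Scenario 5 | (2, 3) | 0.30 | 0.450 | 0.424 | 4.80 |
| neurodeg | (3, 5) | 0.45 | 0.462 | 0.030 | 0.36 |
| IBScovars | (3, 5) | 0.27 | 0.282 | 0.015 | 0.08 |

At clinical sample sizes the linear gap matters most. In Setting 2, with $n=900$ and $\delta=0.05$, we get $(W-q^*)n=123$ and $c\sqrt n\approx1.8$.

## 6 Related works

Bandit designs for dose finding are studied by Shen et al. (2020) and Aziz et al. (2021). Chen et al. (2022) obtain logarithmic regret and risk for bandits with a per-round safety requirement. These works take a single dose or arm as the target.

Bandits with knapsacks (Badanidiyuru et al., 2018) allow mixtures under a hard budget. Logarithmic regret against the linear programming value is due to Flajolet and Jaillet (2015), Li et al. (2021), and Kumar and Kleinberg (2022). Our guarded mode and the last stage of High-First adapt their budget-control ideas, and we claim no novelty for that part. The $\sqrt n$ lower bounds we know in this literature use degenerate instances or instances that move with the horizon (see also Sankararaman and Slivkins, 2021). Theorem 2 holds at each point of an open set.

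Chance constraints are known to reward giving up on some sample paths, both in finance (Föllmer and Leukert, 1999; Basak and Shapiro, 2001) and in control (Schmid et al., 2023). The closest analogue of Theorem 1 is in data compression. Kostina et al. (2015) obtain a term proportional to $\psi(\delta)\sqrt n$ by discarding the most expensive source strings, and their Lemma 1 is the i.i.d. form of our Lemma 3. These works assume a known distribution. Here the design must also choose when to give up, and our main results concern what happens to that term under learning. We know of no earlier counterpart of Theorems 2, 4 and 5. Their proofs use two classical tools from testing: differentiation of the power function, and conditional tests (Lehmann and Romano, 2005, Chapter 4).

## 7 Conclusions

Under a chance constraint on observed toxicity, the cost of learning is $c\sqrt n+O(\log n)$. The leading term is present exactly when the constraint binds and a most effective dose belongs to an optimal constrained mixture. It comes from the learner's inability to recognize bad luck, and it disappears when expected toxicity is also constrained. We have not determined the logarithmic term, and we have not treated doses exactly on the threshold.

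---

# Supplementary Material

## A Preliminaries

Consider a sum of $r$ martingale differences, each conditionally confined to an interval of length one. By the Azuma–Hoeffding inequality, it exceeds $\sqrt{rL}$ with probability at most $n^{-4}$. The same holds for its negative. We often use $\sqrt{rL}-xr\le L/(4x)$ for $x>0$.

The function $\psi$ is concave with $\psi(0)=0$, and hence subadditive. On $(0,1/2]$ it is increasing and of exact order $x\sqrt{\log(1/x)}$.

The definition of $g_i$ gives, for every design,

$$F=nV+\lambda\,\mathbb E[S_n-\theta n]-\mathbb E\sum_i g_iN_i. \tag{3}$$

Call $E$ an *upper-tail event* of $Z$ if $\{Z>z\}\subseteq E\subseteq\{Z\ge z\}$ for some $z$. With randomization, such events exist with any prescribed probability.

**Lemma 3.** *Let $Z$ be a sum of independent centered variables $\xi_s$ with $|\xi_s|\le1$, and let $v^2=\operatorname{Var}Z$. Any event $E$ of probability $\alpha$ satisfies $\mathbb E[Z\mathbf 1_E]\le v\psi(\alpha)+1$. An upper-tail event also satisfies $\mathbb E[Z\mathbf 1_E]\ge v\psi(\alpha)-1$.*

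*Proof.* Assume $v>0$, and let $Q$ be the quantile function of $Z$. Then $\mathbb E[Z\mathbf 1_E]\le\int_{1-\alpha}^1Q$, with equality for upper-tail events. For $N(0,v^2)$ the corresponding integral is $v\psi(\alpha)$. The $L^1$ distance between two quantile functions equals that between their distribution functions. By Goldstein (2010, Theorem 1.1), for independent centered summands,

$$\int|\mathbb P(Z\le x)-\Phi(x/v)|\,dx\le v^{-2}\sum_s\mathbb E|\xi_s|^3.$$

The right side is at most 1. ∎

We allow an earlier study with $m=O(n)$ patients per dose, possibly $m=0$. Let $Z_i^0$ be its centered toxicity count at dose $i$. Put $M_i=\sum_{t:I(t)=i}(Y_t-p_i)$ and $\sigma_i^2=p_i(1-p_i)$. Then $M=\sum_iM_i$ and $\mathbb EM_i=0$.

**Lemma 4.** *Let $\mathbb P'$ refer to the instance $(p+h/n,q)$, with $h$ bounded. For any event $E$ determined by the observations and the design's randomness,*

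$$n\mathbb P'(E)=n\mathbb P(E)+\sum_i\frac{h_i}{\sigma_i^2}\,\mathbb E[(M_i+Z_i^0)\mathbf 1_E]+O(1).$$

*Proof.* List the $O(n)$ patients of both studies in order. The likelihood ratio after $t$ of them is $\Lambda_t=\prod_{s\le t}(1+\epsilon_s)$. Here a patient at dose $i$ with toxicity outcome $Y$ contributes $\epsilon_s=h_i(Y-p_i)/(n\sigma_i^2)$.

The $\epsilon_s$ are martingale differences of size $O(1/n)$, so $\mathbb E(\Lambda_t-1)^2\le(1+O(n^{-2}))^t-1=O(1/n)$. The final ratio $\Lambda$ satisfies

$$\Lambda-1-\sum_t\epsilon_t=\sum_t(\Lambda_{t-1}-1)\epsilon_t.$$

The summands on the right are orthogonal, so their sum has second moment $O(n^{-2})$. Now use $\mathbb P'(E)=\mathbb E[\Lambda\mathbf 1_E]$ and the Cauchy–Schwarz inequality. ∎

## B Proof of Lemma 1

Give patient $t$ an independent potential toxicity outcome $Y_t(i)$ at each dose $i$.

*Safety.* With probability at least $1-2n^{-3}$,

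$$T\le n_1\bar p_u+\sqrt{nL},\qquad \sum_{t>n-r}Y_t(\ell)\le r\bar p_\ell+\sqrt{rL}\quad\text{for all }r\le n.$$

Assume these bounds and $D^c$. If some patient $t>n_1$ receives dose $u$, apply the rule of Step 3 to the last such patient to get $S_n\le\theta n$. If there is none, then $S_n\le n_1\bar p_u+(n-n_1)\bar p_\ell+2\sqrt{nL}\le\theta n$.

*Efficacy.* Since $g_\ell=g_u=0$, (3) gives $F=nV+\lambda\mathbb E[S_n-\theta n]$. The event $D$ contributes

$$\lambda\mathbb E[(S_n-\theta n)\mathbf 1_D]=nG\,\mathbb P(D)+\lambda\mathbb E[(T-n_1p_u)\mathbf 1_D].$$

With probability at least $1-n^{-3}$, we have $\sum_{t>n-r}Y_t(u)\ge rp_u-\sqrt{rL}$ for all $r\le n$. Assume this and $D^c$. If $t=n-r$ is the last patient given dose $\ell$, then

$$\theta n-S_n\le1+r\bar p_\ell-rp_u+2\sqrt{rL}\le1+\frac{L}{p_u-\theta}.$$

If nobody receives dose $\ell$, the same final bound follows from the case $r=n$. So $D^c$ contributes at least $-O(L)$. ∎

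## C Proof of Lemma 2

On $A$, write $\sum_tq_{I(t)}=nV+nG-\sum_i\Delta_iN_i$. On $A^c$, write

$$\sum_tq_{I(t)}=nV+\lambda(S_n-M-\theta n)-\sum_ig_iN_i.$$

Take expectations and use $-\mathbb E[M\mathbf 1_{A^c}]=\mathbb E[M\mathbf 1_A]$. ∎

## D A general upper bound on efficacy

**Proposition 1.** *Let the design be feasible at an instance $(p,q)$ satisfying Assumption 1.*

*(a) If there is no shared dose, then $F\le nW+O(1)$.*

*(b) Suppose there is a shared dose. Let $s\in[0,1]$, and let $h$ be bounded with $h_u=s\kappa_c$. Assume that $m=0$, or that $h_i=0$ for all $i\ne u$. If the design is also feasible at $(p+h/n,q)$, then*

$$F\le nW+\lambda\sigma\psi(\delta)\sqrt{(1-s)^2wn+s^2m}+O(\sqrt{\log n}).$$

*Proof.* Realize the trial's toxicities by independent infinite sequences, where $Y_{i,r}$ is the outcome of the $r$-th patient given dose $i$. Put $Z_i(k)=\sum_{r\le k}(Y_{i,r}-p_i)$, so that $M_i=Z_i(N_i)$.

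By Hoeffding's lemma, $\exp(\pm8\varepsilon Z_i(k)-8\varepsilon^2k)$ are supermartingales. The maximal inequality gives $\mathbb P(\sup_k(|Z_i(k)|-\varepsilon k)\ge x)\le2e^{-8\varepsilon x}$, and so

$$\mathbb E\sup_{k\ge0}\big(|Z_i(k)|-\varepsilon k\big)\le\frac1{4\varepsilon}\qquad(\varepsilon>0). \tag{4}$$

*Step 1: doses that are not shared.* If $\Delta_i>0$, then (4) gives

$$|\mathbb E[M_i\mathbf 1_A]|\le\varepsilon\,\mathbb E[N_i\mathbf 1_A]+\frac1{4\varepsilon}\le\frac{\varepsilon\Gamma}{\Delta_i}+\frac1{4\varepsilon}.$$

If $g_i>0$, use $\mathbb E[M_i\mathbf 1_A]=-\mathbb E[M_i\mathbf 1_{A^c}]$ and argue on $A^c$. In either case, for each fixed $\eta>0$,

$$|\mathbb E[M_i\mathbf 1_A]|\le\eta\Gamma+O_\eta(1). \tag{5}$$

Suppose $G>0$ and $\Delta_i=g_i=0$. Then $i\ge u$ and $0\le g_u=-\lambda(p_i-p_u)$, so $i=u$ and this dose is shared. Thus (5) covers every dose except a shared one.

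Part (a) for $G>0$ now follows from Lemma 2 by taking $\eta\le1/(\lambda K)$. For $G=0$ it follows from $F\le n\bar q=nW$.

*Step 2: the shared dose.* Let $k_0=\lceil wn+\sqrt{nL}/(p_u-p_\ell)\rceil$. We claim that

$$\big|\mathbb E[(M_u-Z_u(k_0))\mathbf 1_A]\big|\le\eta\Gamma+O_\eta(1). \tag{6}$$

The difference $M_u-Z_u(k_0)$ has mean zero, so we may replace $A$ by $A^c$. On $A^c$ we have $\sum_iN_i(p_i-p_\ell)\le(\theta-p_\ell)n-M$, and therefore

$$(p_u-p_\ell)N_u\le(\theta-p_\ell)n-M+\sum_{i<\ell}N_i.$$

Every $i<\ell$ has $g_i>0$, and $\mathbb P(M<-\sqrt{nL})\le n^{-4}$. Hence

$$\mathbb E[(N_u-k_0)_+\mathbf 1_{A^c}]=O(\Gamma+1). \tag{7}$$

Now decompose

$$M_u-Z_u(k_0)=\big[Z_u(\max\{N_u,k_0\})-Z_u(k_0)\big]-\sum_{r\le k_0}(Y_{u,r}-p_u)\mathbf 1\{N_u<r\}.$$

The event $A^c\cap\{N_u<r\}$ is determined without reading $Y_{u,r}$, so it is independent of $Y_{u,r}$. The last sum therefore has zero expectation on $A^c$. For the bracket, apply (4) to the walk restarted at $k_0$, and then use (7) with $\varepsilon$ small. This proves (6).

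*Step 3: the second feasibility constraint.* Lemma 4 and $\mathbb P'(A)\le\delta$ give

$$nG\,\mathbb P(A)\le nG\delta-\sum_i\frac{Gh_i}{\sigma_i^2}\,\mathbb E[(M_i+Z_i^0)\mathbf 1_A]+O(1).$$

Here $Gh_u/\sigma^2=s\lambda$, and $h_iZ_i^0=0$ for $i\ne u$. Substituting in Lemma 2 yields, for a constant $C$,

$$F\le nW+\lambda\mathbb E\big[((1-s)M_u-sZ_u^0)\mathbf 1_A\big]+C\sum_{i\ne u}|\mathbb E[M_i\mathbf 1_A]|-\Gamma+O(1).$$

Apply (5) and (6) with $\eta$ small enough that $-\Gamma$ absorbs all the multiples of $\Gamma$. We obtain

$$F\le nW+\lambda\mathbb E\big[((1-s)Z_u(k_0)-sZ_u^0)\mathbf 1_A\big]+O(1).$$

Since $\mathbb P(A)\le\delta\le1/2$, Lemma 3 bounds this expectation by $\sigma\psi(\delta)\sqrt{(1-s)^2k_0+s^2m}+1$. Replacing $k_0$ by $wn$ changes the square root by at most $\sqrt{k_0}-\sqrt{wn}=O(\sqrt L)$. ∎

## E Proofs of Theorem 1 and Corollary 1

*Theorem 1.* The upper bound is Proposition 1 with $s=0$, $h=0$ and $m=0$.

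If there is no shared dose, the lower bound is given by Algorithm 2 with $\gamma=\theta-p_1$. Its feasibility and efficacy are established in Section G without using Theorem 1.

If there is a shared dose, run High-First with $\bar p=p$. Let $D$ be an upper-tail event of $T$ with probability $\delta-2n^{-3}$. This design is feasible by Lemma 1. Lemmas 1 and 3 give

$$F\ge nW+\lambda\sigma\sqrt{n_1}\,\psi(\delta-2n^{-3})-O(L).$$

Finally, $\sqrt{n_1}=\sqrt{wn}-O(\sqrt L)$ and $\psi(\delta-2n^{-3})\ge\psi(\delta)-\psi(2n^{-3})$. ∎

*Corollary 1.* A safe dose has $q_i\le V+\lambda(p_i-\theta)<V$. A design as in (a) has $F\le nq^*+o(n)$, so (a) follows from Theorem 1.

For (b), combine Lemma 2, Theorem 1 and $\mathbb E|M|\le\sqrt n$ to get $nG(\delta-\mathbb P(A))+\Gamma=o(n)$. Both terms are nonnegative, and every safe dose has $\Delta_i>0$. ∎

## F Proof of Theorem 2

The functions $p_i(a)$ are smooth and $p_u'(a)\ne0$. Hence $a_n-a=O(1/n)$, and $h=n(p(a_n)-p(a))$ is bounded with $h_u=\kappa_c$. Proposition 1(b) with $s=1$ and $m=0$ gives $F\le nW+O(\sqrt{\log n})$. Compare this with Theorem 1. ∎

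## G Proofs of Theorem 3 and Corollaries 2 and 3

**Safety.** Use potential outcomes as in Section B. With probability at least $1-n^{-3}$, we have $\sum_{t>n-r}Y_t(1)\le r(\theta-\gamma)+\sqrt{rL}$ for all $r\le n$. Assume this, and consider the guarded mode. If $t=n-r$ is the last patient who is not a guard patient, then

$$\theta n-S_n\ge H-1+\gamma r-\sqrt{rL}\ge1.$$

If all patients are guard patients, then $\theta n-S_n\ge\gamma n-\sqrt{nL}\ge\gamma n/2\ge1$. The guarded mode therefore has

$$\mathbb P(A)\le n^{-3},\qquad \mathbb E[\theta n-S_n]\ge1-n^{-3}-n^{-2}>0. \tag{8}$$

Adding the probability of the other mode gives $\mathbb P(A)\le\delta$.

**Efficacy.** UCB1 earns $n\bar q-O(\log n)$ (Auer et al., 2002, Theorem 1). It remains to show that the guarded mode earns $nV-O(L)$.

Divide the patients into streams, one for each pair and one for the guard. Let $\mathcal E$ be the event that, in every block of $r$ consecutive patients of every stream, the sums of $Y_t-p_{I(t)}$ and of $X_t-q_{I(t)}$ are at most $\sqrt{rL}$ in absolute value. A union bound gives $\mathbb P(\mathcal E^c)=O(n^{-2})$. We work on $\mathcal E$.

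*Step 1: balances.* Let $e=(i,j)$ have $p_i<\theta$. When its balance turns negative, the balance is at least $-1$, and dose $i$ is used until it is nonnegative again. After $r$ such patients it is at least $-1+(\theta-p_i)r-\sqrt{rL}$. The symmetric argument applies to nonnegative balances when $p_j>\theta$. At all times, therefore,

$$p_i<\theta\ \Longrightarrow\ B_e\ge-1-\min\Big\{\sqrt{m_eL},\ \frac{L}{4(\theta-p_i)}\Big\},$$

$$p_j>\theta\ \Longrightarrow\ B_e\le1+\min\Big\{\sqrt{m_eL},\ \frac{L}{4(p_j-\theta)}\Big\}.$$

In particular, a pair whose lower dose is safe is always admissible.

*Step 2: the three kinds of pair.*

- **Both doses unsafe.** Here $B_e\le-(p_i-\theta)m_e+\sqrt{m_eL}$. The pair is admissible only while $m_e=O(L)$.
- **Both doses safe.** Here $B_e\ge(\theta-p_j)m_e-\sqrt{m_eL}$, so all but $O(L)$ of its patients receive dose $j$. Put $v_e=q_j$. Then $|\hat q_e-v_e|\le\sqrt{L/m_e}+O(L/m_e)$, and the last term is absent if $i=j$.
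- **Straddling, $p_i<\theta<p_j$.** Let the line through $(p_i,q_i)$ and $(p_j,q_j)$ have slope $\lambda_e$ and height $v_e$ at $\theta$. Over this stream, $\sum q_{I(t)}=m_ev_e+\lambda_e\sum(p_{I(t)}-\theta)$. The last sum is at most $|B_e|+\sqrt{m_eL}\le3\sqrt{m_eL}$ in absolute value. Hence $|\hat q_e-v_e|\le(1+3|\lambda_e|)\sqrt{L/m_e}$.

*Step 3: optimism.* Every $v_e$ is at most $V$. If $G=0$, some safe pair $(i,i)$ has value $V$. If $G>0$, some straddling pair has value $V$ and slope $\lambda$, and $g_1\ge0$ implies $\lambda\le1/\gamma$. In both cases this pair is always admissible and has index at least $V$. By Step 2, every pair with $v_e<V$ then receives $O(L)$ patients.

*Step 4: the guard.* All pair balances are at least $-O(L)$ at all times. After $r$ patients, the guard stream has balance at least $\gamma r-\sqrt{rL}$. It is used only when the sum of all balances is below $H$, so it receives $O(L)$ patients.

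*Step 5: conclusion.* A straddling pair with $v_e=V$ has $g_i=g_j=0$, because $V-v_e$ is a strict convex combination of $g_i$ and $g_j$. A safe pair with $v_e=V$ has $0\le g_j=\lambda(p_j-\theta)$, which forces $\lambda=g_j=0$. Thus $\sum_ig_iN_i=O(L)$.

If $\lambda>0$, every stream either has $O(L)$ patients or belongs to a straddling pair. Step 1 then gives $\theta n-S_n=O(L)$. Equation (3) yields $F\ge nV-O(L)$, since $\mathcal E^c$ contributes $O(1/n)$. This proves the efficacy bound of Theorem 3, and Theorem 1 turns it into the regret bound. ∎

*Corollary 2.* By Theorems 2 and 3, the condition is $\psi(\delta)\sqrt n=O(\log n)$. On $[n^{-2},1/2]$, the condition $\delta\sqrt{\log(1/\delta)}=O(n^{-1/2}\log n)$ is equivalent to $\delta=O(\sqrt{(\log n)/n})$. ∎

*Corollary 3.* The bound $F\le nV$ follows from (3). The rest follows from (8) and Step 5. ∎

## H Proof of Theorem 4

For the lower bound on regret, argue as in Section F with $s=\min\{1,\kappa/\kappa_c\}$. For $\kappa\ge\kappa_c$, Theorem 3 with $\gamma=(\theta-p_1)/2$ matches it.

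Let $\kappa<\kappa_c$. Take $\bar p=p(a')$, where $p_u(a')=p_u+\kappa/n$. This vector dominates all the allowed toxicity vectors. Run High-First with an upper-tail event $D$ of $T$ that has probability $\delta-2n^{-3}$ under $\bar p$. Binomial laws increase stochastically with their parameter, so Lemma 1 gives feasibility throughout the allowed interval.

At the true instance put $\alpha=\mathbb P(D)$ and $J=\mathbb E[(T-n_1p_u)\mathbf 1_D]$. Lemma 4, applied to the first stage, gives

$$n\alpha=n\delta-\kappa J/\sigma^2+O(1).$$

Since $G/\sigma^2=\lambda/\kappa_c$, Lemma 1 becomes

$$F\ge nW+\lambda(1-\kappa/\kappa_c)J-O(L).$$

From $|J|\le\sqrt n$ we get $0\le\delta-\alpha=O(n^{-1/2})$. Subadditivity gives $\psi(\alpha)\ge\psi(\delta)-O(\sqrt{L/n})$. Lemma 3 now yields $J\ge\sigma\sqrt{wn}\,\psi(\delta)-O(\sqrt L)$, and Theorem 1 completes the proof. ∎

## I Proof of Theorem 5

**Lower bound.** Apply Proposition 1(b) with $s=w/(w+\mu)$, $h_u=s\kappa_c$, and all other $h_i=0$. Since $u\ne1$, a valid design is feasible at the perturbed instance for large $n$. We have

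$$(1-s)^2wn+s^2m\le\frac{nw\mu}{w+\mu}.$$

Comparison with Theorem 1 gives the bound.

**The design.** Set aside $m_0=\lceil n^{2/3}\rceil$ earlier patients per dose for planning, and let $\varepsilon=\sqrt{L/m_0}$. Their estimates $\hat p_i,\hat q_i$ are all within $\varepsilon$ of the truth except with probability $4Kn^{-4}$. This is at most $n^{-3}$ for $n\ge4K$.

Let $\hat u$ be the lowest dose whose estimated efficacy is within $\sqrt\varepsilon$ of the largest. If $\hat p_{\hat u}>\theta$ and some $\hat p_i<\theta$, put

$$\hat\lambda=\min_{i:\hat p_i<\theta}\frac{\hat q_{\hat u}-\hat q_i}{\hat p_{\hat u}-\hat p_i},\qquad \hat g_i=\hat q_{\hat u}+\hat\lambda(\hat p_i-\hat p_{\hat u})-\hat q_i.$$

Let $\hat\ell$ be the lowest dose with $\hat g_i\le\sqrt\varepsilon$. Run High-First with $\hat\ell$, $\hat u$ and $\bar p=\hat p+\varepsilon$, provided that all $\hat g_i\ge-\sqrt\varepsilon$ and its input requirements hold. In every other case run Algorithm 2 with $\delta-n^{-3}$ in place of $\delta$.

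For the release rule, let $T'$ count the toxicities among the other $m_1=m-m_0$ earlier patients at dose $\hat u$. Given the planning data and $U=T+T'$, the variable $T$ is hypergeometric, with a law that does not depend on the instance. Let $D$ be a conditional upper-tail event of $T$ with conditional probability $\delta'=\delta-3n^{-3}$. This is the randomized one-sided Fisher test.

**Validity.** Condition on accurate planning data. By Lemma 1 or (8), either branch has violation probability at most $\delta-n^{-3}$, whichever doses were selected. Inaccurate planning adds at most $n^{-3}$.

**Efficacy.** At an instance with a shared dose,

$$\lambda=\min_{i:p_i<\theta}\frac{q_u-q_i}{p_u-p_i},\qquad g_i=q_u+\lambda(p_i-p_u)-q_i.$$

Condition on accurate planning data, and let $n$ be large. Then $\hat u=u$, the safe doses are identified correctly, and $\hat g_i=g_i+O(\varepsilon)$. Hence $\hat\ell=\ell$, and High-First runs with $n_1=wn+O(n\varepsilon)$.

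Because $\mathbb P(D\mid U)$ is constant,

$$J:=\mathbb E[(T-n_1p_u)\mathbf 1_D]=\mathbb E\big[(T-\mathbb E[T\mid U])\mathbf 1_D\big].$$

A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). We may therefore apply Lemma 3 conditionally on $U$. With $\tilde p=U/(n_1+m_1)$, this gives

$$J\ge\psi(\delta')\sqrt{\frac{n_1m_1}{n_1+m_1-1}}\ \mathbb E\sqrt{\tilde p(1-\tilde p)}-1.$$

The expectation is $\sigma+O(n^{-1/2})$, since $|\sqrt{\tilde p(1-\tilde p)}-\sigma|\le|\tilde p-p_u|/\sigma$. Also $m_1=\mu n+O(n^{2/3})$. Consequently

$$J\ge\sigma\psi(\delta)\sqrt{\frac{nw\mu}{w+\mu}}-O(n^{1/6}\sqrt L).$$

Inaccurate planning costs at most $n\cdot n^{-3}$ in efficacy. Lemma 1 thus gives

$$F\ge nW+\sqrt{\frac{\mu}{\mu+w}}\;c\sqrt n-O(n^{1/6}\sqrt{\log n}),$$

and Theorem 1 completes the proof. ∎
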